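# A Jury Theorem for Better-than-Random Multiclass Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Three independent binary models that beat chance can be evaluated without any label, and many such models can be combined into an almost perfect one using only their positivity rates. We determine what becomes of these two facts with $m\ge3$ classes. We work with Foulle's weak classifiers, whose generalized likelihood ratios lie between $1+\delta$ and $\gamma$, and whose confusion matrices may be singular. Up to absolute constants, the number of conditionally independent weak classifiers needed to recover all their confusion matrices from unlabeled votes is

$$N=\min\left\{m,\ 1+\frac{\log m}{\sqrt\theta\,\log\frac1{\theta(1-\theta)}}\right\},\qquad\text{where }\theta=\frac{1-1/(1+\delta)}{1-1/\gamma}.$$

For combining the votes, we find a sharp threshold. If $\gamma\le(1+\delta)^2$, positivity rates are still enough to drive the error to zero. If $\gamma>(1+\delta)^2$, it is necessary and sufficient to know the joint distributions of groups of about $N$ classifiers. Finally, a rule fixed in advance preserves the property of being at least as good as chance only if it is a random choice among the classifiers and the constants.

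## 1 Introduction

Models that barely beat chance are useful because they can be combined. The oldest statement of this principle is Condorcet's jury theorem. Its modern form is the model of Dawid & Skene (1979), used in crowdsourcing and unsupervised ensemble learning: several classifiers vote independently given the true class, which is never observed. With two classes, beating chance is all that this theory requires.

With $m\ge3$ classes, other hypotheses have been used. Plurality voting succeeds when each diagonal entry of the confusion matrix is the largest in its *row* (List & Goodin 2001; Aeeneh et al. 2023). Three classifiers can be evaluated without labels when their confusion matrices are *invertible* (Kruskal 1977; Allman et al. 2009; Zhang et al. 2016; Liu et al. 2023). But Foulle (2025) shows that beating chance at all prevalences is a condition on the *columns*, and that it is compatible with a zero determinant. He proposes to define weak classifiers by inequalities $1+\delta\le\mathrm{LR}_{i,j}\le\gamma$ on likelihood ratios, and suggests them as a basis for aggregation. Neither classical hypothesis follows from these inequalities.

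Without invertibility, the general bounds that we know of are linear in $m$. If the rows of each matrix are merely distinct, $2m-1$ classifiers are necessary and sufficient (Tahmasebi et al. 2018; Vandermeulen & Scott 2019). The finer criteria of Sidiropoulos & Bro (2000) and Vandermeulen & Saitenmacher (2024) lower this to $m$ for weak classifiers. Our objective is to find the true number for all $m$, $\delta$ and $\gamma$, and to decide which statistics an aggregation rule must use. The answer to both questions is Theorem 3.

Section 2 gives the definitions and recalls why the binary case is easy.

Section 3 is the core of the upper bound. It shows how quickly the rank of a group of weak classifiers grows as members are added. Chebyshev polynomials account for the factor $\sqrt\theta$, but they apply only to copies of one confusion matrix. We transfer their effect to unrelated matrices through an inequality of the kind used in additive combinatorics. A count of monomials supplies the logarithm in the denominator.

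Section 4 deals with multiclass juries. We describe the fixed rules that never produce a bad model, then a rule based on lifts that works when $\gamma\le(1+\delta)^2$. We deduce the upper bounds from Section 3, and we construct pairs of indistinguishable juries that match them.

## 2 Reminders on Decent Models and Juries

### 2.1 Decent Models and Weak Classifiers

The notions in this subsection are those of Foulle (2025). Logarithms are natural.

**Definition 1.** *The target variable $y$ takes the values $0,\dots,m-1$ with prevalences $\lambda_i>0$. A model $\hat y$ has normalized confusion matrix $M_{i,j}=\mathbb P(\hat y=j\mid y=i)$ and positivity rates $\mu_j=\mathbb P(\hat y=j)$. We write*

$$\mathrm{LR}_{i,j}=\frac{M_{j,j}}{M_{i,j}},\qquad \mathrm{Lift}_{i,j}=\frac{M_{i,j}}{\mu_j}.$$

*The model is* uninformative *if the rows of $M$ are equal. It is* decent *if it is not uninformative and $M_{i,j}\le M_{j,j}$ for all $i,j$. Otherwise it is* bad.

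We fix $\delta>0$ and $\gamma$ with $1+\delta<\gamma\le\infty$, and we set

$$\rho=1+\delta,\qquad \beta=1-\frac1\gamma,\qquad \theta=\frac{1-1/\rho}{\beta}\in(0,1).$$

**Definition 2.** *A model is a* weak classifier *if its diagonal entries are positive and $\rho\le\mathrm{LR}_{i,j}\le\gamma$ for all $i\ne j$, that is*

$$\theta\beta\le1-\frac{M_{i,j}}{M_{j,j}}\le\beta.\tag{1}$$

### 2.2 Juries

**Definition 3.** *A* jury *is a family of weak classifiers $\hat y_1,\hat y_2,\dots$ that are independent given $y$. Their matrices $M^1,M^2,\dots$ may differ. For an infinite jury we also require $\inf_{t,j}M^t_{j,j}>0$.*

*The* statistics of order $k$ *of a jury are the probabilities*

$$\mathbb P(\hat y_t=j_t\text{ for all }t\in S)=\sum_i\lambda_i\prod_{t\in S}M^t_{i,j_t},\qquad |S|\le k.\tag{2}$$

These are the quantities that unlabeled data reveal about groups of $k$ members. The statistics of order 1 are the positivity rates.

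**Definition 4.**
- *$n^*=n^*(m,\delta,\gamma)$ is the least $n$ such that two juries of $n$ members with the same joint distribution of votes always have the same prevalences and the same confusion matrices.*
- *A* rule of order $k$ *predicts $y$, for each $n$, from the votes of the first $n$ members and their statistics of order $k$. It may be randomized and may depend on $m,\delta,\gamma$.*
- *$k^*=k^*(m,\delta,\gamma)$ is the least $k\ge1$ for which some rule of order $k$ has an error probability tending to 0 on every infinite jury.*

**Proposition 1.** *We have $k^*\le n^*$.*

*Proof.* For $n\ge n^*$, the statistics of order $n^*$ determine $M^1,\dots,M^n$. Predict the class $j$ that maximizes $\frac1n\sum_t\mathbf 1\{\hat y_t=j\}/M^t_{j,j}$. Given $y=i$, this score has mean 1 if $j=i$, mean at most $1/\rho$ otherwise, and variance $O(1/n)$. $\square$

### 2.3 Kruskal's Theorem and Binary Juries

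The Kruskal rank of a matrix is the largest $r$ such that any $r$ of its rows are linearly independent. We write $A_i$ for row $i$ of $A$.

**Theorem 1** (Kruskal 1977; Sidiropoulos & Bro 2000). *Let $r\ge3$ matrices $A^1,\dots,A^r$ each have $m$ nonzero rows, and let all $\lambda_i$ be positive. If the Kruskal ranks add up to at least $2m+r-1$, then $\sum_i\lambda_iA^1_i\otimes\dots\otimes A^r_i$ has no other expression as a sum of at most $m$ rank-one tensors, up to the order of the terms.*

Suppose that this theorem applies to the joint distribution (2) of a jury, possibly after grouping members. Each rank-one term gives a prevalence, which is its total mass, and one row of each $M^t$, which is a marginal of the normalized term. Class $j$ is the unique term that maximizes column $j$ of $M^1$. So the jury is completely determined.

When $m=2$, decent models have invertible matrices, and three members are enough. Moreover, their diagonal lifts are above 1 and the others are below 1. Comparing the votes with the positivity rates therefore reveals the true class. This is the principle of the "surprisingly popular" answer of Prelec et al. (2017).

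From now on, $m\ge3$.

## 3 Links between Likelihood Ratios and Rank

We view vectors of $\mathbb R^m$ as functions on the classes and multiply them pointwise. For subspaces $V$ and $W$, the product $VW$ is the span of all $vw$ with $v\in V$ and $w\in W$. We write $V^k$ for the product of $k$ copies of $V$, with $V^0=\mathbb R\mathbf 1$.

Let $V_t$ be the column space of $M^t$. The matrix with rows $M^1_i\otimes\dots\otimes M^n_i$, which describes $n$ members taken together, has column space $V_1\cdots V_n$. We want to know when this product is $\mathbb R^m$.

### 3.1 Peaked Subspaces

**Definition 5.** *A subspace $V$ is* peaked *if it contains $\mathbf 1$ and, for every $j$, a function $g_j$ with $g_j(j)=0$ and $\theta\le g_j(i)\le1$ for $i\ne j$. We set $q=\lceil\theta^{-1/2}\rceil\ge2$.*

The column space of a weak classifier is peaked: the columns add up to $\mathbf 1$, and by (1) we can take $g_j(i)=(1-M_{i,j}/M_{j,j})/\beta$.

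**Lemma 1.**

(a) *If $(1-\theta)^n\le1/m$, any product of $n$ peaked subspaces is $\mathbb R^m$.*

(b) *If $V$ is peaked, then for every $j$ there is $f_j\in V^q$ with $f_j(j)=1$ and $f_j(i)^2\le1/12$ for $i\neq j$.*

*Proof.* (a) For each $j$, multiply the functions $1-g_j$ of the $n$ subspaces. The product equals 1 at $j$ and lies in $[0,1/m]$ elsewhere. These $m$ functions form a strictly diagonally dominant matrix.

(b) Let $T_q$ be the Chebyshev polynomial of degree $q$, and put

$$f_j=T_q\Big(\frac{1+\theta-2g_j}{1-\theta}\Big)\Big/\,T_q\Big(\frac{1+\theta}{1-\theta}\Big).$$

Away from $j$, the numerator lies in $[-1,1]$. The denominator is at least $\frac12\big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\big)^q\ge e^2/2>\sqrt{12}$. $\square$

For small $\theta$, part (a) uses about $\theta^{-1}\log m$ factors. The rest of this section reduces that number to the optimal order.

### 3.2 Density of a Subspace

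Dimension alone is a poor measure of progress, since a subspace may separate some classes perfectly and confuse all the others. We use its worst restriction instead.

**Definition 6.** *The* density *of a subspace $W$ containing $\mathbf 1$ is*

$$\sigma(W)=\min_{I\ne\emptyset}\frac{\dim(W|_I)}{|I|}\in\Big[\frac1m,1\Big],$$

*where $I$ runs over sets of classes. The support of a subspace is the set of classes where some element of it is nonzero.*

We prove three inequalities on densities. The first adapts the proof by Petridis (2012) of Plünnecke's inequality. His argument was carried over to dimensions by Lecouvey (2014) and Beck & Lecouvey (2017). Here we must also control supports.

**Lemma 2.** *Let $V$ and $W$ contain $\mathbf 1$, and let $K=\sigma(WV)/\sigma(W)$. There are a set of classes $I$ and a nonzero subspace $X\subseteq\mathbb R^I$ such that, with $V$ restricted to $I$:*

(a) *every subspace $Y\subseteq X$ satisfies $\dim Y\le\sigma(WV)\,|\mathrm{supp}\,Y|$;*

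(b) *$\dim(XV^k)\le K^k\dim X$ for every $k\ge1$.*

*Consequently, $\sigma(V^k)\le K^k\sigma(WV)$ for every $k\ge1$.*

*Proof.* Let $s=\sigma(WV)$. Choose $I$ attaining this minimum and restrict all functions to $I$. Choose a nonzero $X\subseteq W$ that minimizes $K_0=\dim(XV)/\dim X$. Comparing with $X=W$ gives $K_0\le K$.

A subspace $Y\subseteq WV$ with support $U$ lies in the kernel of the restriction to $I\setminus U$. Hence $\dim Y\le s|I|-s|I\setminus U|=s|U|$. Since $X\subseteq W\subseteq WV$, this proves (a).

The space $V^{k-1}$ contains $\mathbf 1$, so it has a basis $c_1,\dots,c_r$ of nowhere vanishing functions. Let

$$X_l=\Big\{x\in X: c_lx\in\sum_{l'<l}c_{l'}X\Big\}.$$

Adding the spaces $c_lX$ one at a time gives $\dim(XV^{k-1})=\sum_l(\dim X-\dim X_l)$. Next, $c_lX_lV$ is contained both in $c_lXV$ and in $\sum_{l'<l}c_{l'}XV$. Together with $\dim(X_lV)\ge K_0\dim X_l$, this gives

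$$\dim(XV^k)\le\sum_l\big(\dim(XV)-\dim(X_lV)\big)\le K_0\dim(XV^{k-1}).$$

So (b) follows by induction.

Finally, let $U$ be the support of $X$. A generic element of $X$ vanishes nowhere on $U$, so

$$\sigma(V^k)\,|U|\le\dim(V^k|_U)\le\dim(XV^k)\le K^ks\,|U|.\qquad\square$$

The second inequality says that a peaked factor always increases a small density. The proof uses the rescaling of Barthe (1998) and Forster (2002), followed by the classical trace bound on the rank (see Alon 2009).

**Lemma 3.** *If $V$ is peaked, $W$ contains $\mathbf 1$ and $\sigma(WV)\le1/2$, then $\sigma(WV)\ge e^{1/(4q)}\sigma(W)$.*

*Proof.* Take $I$, $X$ and $K$ from Lemma 2. Let $x=\dim X$, and let the columns of $A$ be a basis of $X$. For $z\in[0,\infty)^I$, put $\Delta_z=\mathrm{diag}(e^{-z_i})$ and

$$\phi(z)=\log\det(A^{\top}\Delta_zA)+\tfrac23\sum_iz_i.$$

Select a set $B$ of $x$ independent rows of $A$ greedily, by increasing $z_i$. For $r\ge0$, the number of $i\in B$ with $z_i>r$ is the dimension of the subspace of $X$ that vanishes on $\{i:z_i\le r\}$. By Lemma 2(a), it is at most $\frac12|\{i:z_i>r\}|$. Integrating over $r$ gives $\sum_{i\in B}z_i\le\frac12\sum_iz_i$.

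The Cauchy–Binet formula now yields $\phi(z)\ge\frac16\sum_iz_i-O(1)$. So $\phi$ attains its minimum, and there all its partial derivatives are nonnegative. They equal $\frac23-P_{i,i}$, where $P$ is the orthogonal projection onto $\Delta_z^{1/2}X$. Thus $P_{i,i}\le\frac23$ for all $i$.

With $f_j$ from Lemma 1(b), let $R_{i,j}=f_j(i)P_{i,j}$ for $i,j\in I$. The columns of $R$ lie in $\Delta_z^{1/2}XV^q$, its trace is $x$, and

$$\sum_{i,j}R_{i,j}^2\le\sum_iP_{i,i}^2+\tfrac1{12}\sum_{i,j}P_{i,j}^2\le\tfrac23x+\tfrac1{12}x=\tfrac34x.$$

Every real square matrix satisfies $(\mathrm{tr}\,R)^2\le\mathrm{rank}(R)\sum_{i,j}R_{i,j}^2$, by Cauchy–Schwarz applied to its singular values. Hence $\dim(XV^q)\ge\frac43x$. Lemma 2(b) gives $K^q\ge\frac43>e^{1/4}$. $\square$

The third inequality goes the other way: high powers of a single subspace grow slowly. It is a simple relative of the theorem of Macaulay (1927) on Hilbert functions.

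**Lemma 4.** *Let $V$ contain $\mathbf 1$, let $b\ge1$ be an integer and let $D=\log m/\log(1+b)$. For every $k\ge2bD$,*

$$\sigma(V^k)\le\Big(1+\frac{2D}k\Big)\sigma(V^{k-1}).$$

*Proof.* Restrict to a set $I$ attaining $\sigma(V^{k-1})$, and let $H(k)=\dim(V^k|_I)$. Order the monomials $v^\alpha$ in a basis $v_1,\dots,v_r$ of $V|_I$ by degree, then lexicographically. Call $\alpha$ *standard* if the function $v^\alpha$ is not a linear combination of earlier monomials. There are $H(k)$ standard exponents of degree at most $k$, and at most $m$ in all.

A divisor of a standard monomial is standard, so a standard $\alpha$ satisfies $\prod_l(1+\alpha_l)\le m$. By concavity, $\log(1+\alpha_l)\ge\min(\alpha_l,b)\log(1+b)/b$. Therefore $\sum_l\min(\alpha_l,b)\le bD$. In particular, at most $D$ coordinates of $\alpha$ are $b$ or more.

Consider the triples $(\alpha,l,a)$ with $\alpha$ standard of degree $k$ and $b\le a<\alpha_l$. Each such $\alpha$ occurs in at least $k-bD$ triples. Replacing $\alpha_l$ by $a$ gives a standard $\alpha'$ of degree less than $k$, with $\alpha'_l\ge b$. The pair $(\alpha',l)$ determines the triple. Hence

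$$\big(H(k)-H(k-1)\big)(k-bD)\le D\,H(k-1).$$

We conclude with $k-bD\ge k/2$ and $\sigma(V^k)\le H(k)/|I|$. $\square$

### 3.3 Products of Peaked Subspaces

**Theorem 2.** *Any product of at least $170\,q\log m/\log q$ peaked subspaces is $\mathbb R^m$.*

*Proof.* Let $b=\lfloor\sqrt q\rfloor$, $D=\log m/\log(1+b)$ and $k_0=\lceil9qD\rceil$. We have $\sqrt q\le1+b\le q$ and $qD\ge bD\ge1$. So $k_0\le10qD$ and $D\le2\log m/\log q$.

Put $\psi(W)=-\log(2\sigma(W))$, which is less than $\log m$. For a peaked $V$, Lemmas 2, 3 and 4 give

$$\psi(W)-\psi(WV)\ge\frac{\psi(WV)-\psi(V^k)}k\quad\text{for all }k\ge1,\tag3$$

$$\psi(W)-\psi(WV)\ge\frac1{4q}\quad\text{if }\psi(WV)\ge0,\tag4$$

$$\psi(V^{k-1})-\psi(V^k)\le\frac{2D}k\quad\text{if }k\ge2bD.\tag5$$

*Powers of one subspace.* Since $2D/k_0<1/(4q)$, inequalities (4) and (5) force $\psi(V^{k_0})<0$.

Let $r\ge0$ be an integer with $2Dr\le\log m$, and let $k_r=\lceil k_0e^{-r}\rceil$. Then $e^r\le\sqrt{1+b}\le\sqrt q$, so $k_0e^{-r}\ge2bD$ and $k_r\le2k_0e^{-r}$. Summing (5) over $k_r<k\le k_0$ gives, for every peaked $V$,

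$$\psi(V^{k_r})\le2D\log(k_0/k_r)\le2Dr.\tag6$$

*Products of different subspaces.* Let $V_1,V_2,\dots$ be peaked. The sequence $\psi_t=\psi(V_1\cdots V_t)$ is nonincreasing. We count the indices $t\ge1$ with $\psi_t\ge0$.

If $\psi_t\in[2D(r+1),2D(r+2))$ with $r\ge0$, then $2Dr\le\log m$. So (3) and (6), applied to $V_t$, give $\psi_{t-1}-\psi_t\ge2D/k_r$. At most $k_r$ indices can therefore fall in this interval. Likewise, by (4), fewer than $8qD+1\le k_0$ indices fall in $[0,2D)$. The total is at most

$$k_0+2k_0\sum_{r\ge0}e^{-r}\le42\,qD\le\frac{84\,q\log m}{\log q}.$$

Thus any product of $\lfloor84\,q\log m/\log q\rfloor+1$ peaked subspaces has density greater than $1/2$.

*From density $1/2$ to full rank.* We have enough factors to form two such products $W$ and $W'$. Suppose that $c\ne0$ is orthogonal to $WW'$, and let $I$ be its support. Then $W|_I$ and $W'|_I$ are orthogonal for the nondegenerate form $\sum_{i\in I}c_if(i)g(i)$. Their dimensions add up to at most $|I|$, a contradiction. So $WW'=\mathbb R^m$. The remaining factors contain $\mathbf 1$ and do not change this. $\square$

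## 4 Multiclass Juries

### 4.1 Fixed Rules

We first see why a rule needs statistics at all.

**Example 1.** *The matrix*

$$\frac1{20}\begin{pmatrix}6&8&6\\1&9&10\\1&7&12\end{pmatrix}$$

*has all its off-diagonal likelihood ratios between $9/8$ and $6$, and its balanced accuracy is $0.45$. The plurality vote of many independent copies tends to predict $1,2,2$ on the classes $0,1,2$. This limit is a bad model, with balanced accuracy $1/3$.*

A *fixed rule* assigns to each list of votes $x=(x_1,\dots,x_n)$ a probability $f_j(x)$ of predicting $j$. Call it *safe* if it turns any $n$ conditionally independent models, each decent or uninformative, into a model that is decent or uninformative. With two classes, every monotone rule is safe. With more classes, we are led to the functional equation behind linear opinion pools (McConway 1981) and dictatorship theorems for classifications (Maniquet & Mongin 2016).

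**Proposition 2.** *A fixed rule is safe if and only if $f_j(x)=c_j+\sum_tw_t\mathbf 1\{x_t=j\}$, for nonnegative numbers $c_j$ and $w_t$ with total sum 1. So a safe rule never exceeds the balanced accuracy of the best member.*

*Proof.* Such a rule produces a convex combination of the $M^t$ and of constant models. This gives sufficiency and the last assertion.

Conversely, let $f$ be safe and fix $j$ and $t$. Make all members except $t$ constant, and let $g(a)$ be the value of $f_j$ when member $t$ votes $a$. Take distinct $a,b$ different from $j$. The model that predicts $a$ on class $j$, and is correct on all other classes, is decent. Use it as member $t$ and compare rows $j$ and $b$ in column $j$ of the result. We get $g(a)\ge g(b)$, hence equality by symmetry. The perfect model gives $g(j)\ge g(b)$.

So $f_j(x)=\phi_j(\{t:x_t=j\})$ for a nondecreasing set function $\phi_j$. Now let $i\ne j$ and $t\notin S$. Suppose that the members of $S$ vote $j$, and that all others except $t$ vote for a third class. Moving the vote of $t$ from $i$ to $j$ preserves the total probability, so

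$$\phi_j(S\cup\{t\})-\phi_j(S)=\phi_i(\{t\})-\phi_i(\emptyset).$$

This increment therefore depends on $t$ alone. Call it $w_t$ and put $c_j=\phi_j(\emptyset)$. $\square$

### 4.2 The Lift Rule

The binary method survives when the likelihood ratios are close enough to each other.

**Proposition 3.** *If $\gamma\le(1+\delta)^2$, then $k^*=1$. It suffices to predict the class $j$ that maximizes $\frac1n\sum_t\mathbf 1\{\hat y_t=j\}/\mu^t_j$.*

*Proof.* Given $y=i$, the mean of this score is the average of $\mathrm{Lift}_{i,j}$ over the members. Its variance is $O(1/n)$, because $\mu_j^t\ge\lambda_jM^t_{j,j}$.

Let $a_i=\lambda_i+(1-\lambda_i)/\rho$. For each member, $1/\mathrm{Lift}_{i,j}=\sum_l\lambda_lM_{l,j}/M_{i,j}$. This gives $1/\mathrm{Lift}_{i,i}\le a_i$ and, for $j\ne i$,

$$\frac1{\mathrm{Lift}_{i,j}}\ge\lambda_i+\lambda_j\rho+(1-\lambda_i-\lambda_j)\frac\rho\gamma\ge a_i+\lambda_j\Big(\rho-\frac1\rho\Big).$$

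The mean score of class $i$ thus exceeds the others by an amount bounded away from 0. $\square$

### 4.3 Juries Determined by Their Votes

**Proposition 4.**

(a) *If every product of $r$ peaked subspaces is $\mathbb R^m$, then $n^*\le2r+1$.*

(b) *We always have $n^*\le m$, with equality if $\theta<\sin^2(\pi/m)$.*

*Proof.* Each row of a weak classifier is the unique maximizer of a coordinate, so no three rows are collinear. As they are probability vectors, the Kruskal rank is at least 3.

For (a), form two groups of $r$ members and keep one member alone. The three Kruskal ranks are $m$, $m$ and at least 3, so Theorem 1 applies. It also applies to $m$ ungrouped members, since $3m\ge2m+m-1$. Hence $n^*\le m$.

For the equality, take balanced classes and give every member the matrix

$$M^\varphi_{i,j}=\frac1m\Big(1+a\cos\Big(\frac{2\pi(i-j)}m+\varphi\Big)\Big),\qquad0<a<1.$$

At $\varphi=0$ we have $1-M_{i,j}/M_{j,j}=\frac{2a}{1+a}\sin^2\frac{\pi(i-j)}m$. If $\frac{2a}{1+a}$ is slightly less than $\beta$, the inequalities (1) are strict, and they persist for small $\varphi$. With $m-1$ members, (2) is the average of a trigonometric polynomial of degree less than $m$ over $m$ equally spaced points. It does not depend on $\varphi$. $\square$

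**Example 2.** *Consider the circulant matrices with first rows $(75,50,25,50)/200$ and $(74,57,26,43)/200$. Both are singular, and both are weak classifiers for $\delta=1/4$ and $\gamma=3$. They are the matrices $M^\varphi$ for $m=4$, $a=1/2$ and $\sin\varphi=0$ or $7/25$. On balanced classes, three votes cannot tell them apart, but four can.*

### 4.4 Indistinguishable Juries

In both constructions below, all members of a jury have the same matrix. Its row $i$ is a fixed affine function of a point $z_i$. By (2), the statistics of order $k$ then depend only on the sums $\sum_i\lambda_iF(z_i)$, for polynomials $F$ of degree at most $k$.

Suppose that two such juries have the same statistics of order $k$. Suppose also that one row appears in both, with the same prevalence $\lambda$ but with different labels. A rule of order $k$ treats votes drawn from this row in the same way in both cases. So this row contributes at least $\lambda$ to the sum of the two error probabilities, whatever the number of votes.

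The first construction is for small $\theta$. It uses the lattice rules of numerical integration (Sloan & Joe 1994).

**Proposition 5.** *Suppose that $Q=\min\{1/(64\sqrt\theta),\,m/8\}$ is at least $100$. Let*

$$d=\Big\lfloor\frac{\log(m/8)}{\log Q}\Big\rfloor,\qquad k=\Big\lfloor\frac{dQ}{100}\Big\rfloor.$$

*There are two infinite juries with balanced classes and the same statistics of order $k$ such that, for every number of votes, any rule of order $k$ errs with probability at least $1/10$ on one of them. Hence $n^*\ge k^*>k$.*

*Proof.* *Two sets with the same moments.* Choose a prime $p$ with $Q^d/2<p\le Q^d$. Draw $\xi$ uniformly in $\{1,\dots,p-1\}^d$ and, independently, $\zeta$ uniformly in the torus $(\mathbb R/\mathbb Z)^d$. Put

$$A=\{a\xi/p:0\le a<p\},\qquad A'=A+\zeta.$$

Embed the torus in the unit sphere of $\mathbb R^{2d}$ by $x\mapsto d^{-1/2}(\cos2\pi x_l,\sin2\pi x_l)_l$. We claim that both of the following hold with positive probability:

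(i) $\langle v,\xi\rangle\not\equiv0\pmod p$ for every $v\in\mathbb Z^d$ with $0<\|v\|_1\le k$;

(ii) the images $u,u'$ of any two of the $2p$ points satisfy $1-\langle u,u'\rangle\ge16\theta$.

The number of vectors $v$ in (i) is at most

$$2^d\binom{k+d}d\le\big(2e(1+k/d)\big)^d\le(Q/9)^d.$$

In particular $k<p$, so each $v$ violates (i) with probability at most $1/(p-1)\le4Q^{-d}$. Thus (i) fails with probability at most $4/9$.

For (ii), there are fewer than $2p$ differences $x$ to consider up to sign: $a\xi/p$ with $a\ne0$, and $a\xi/p+\zeta$. Each has independent coordinates with $\mathbb P(\|x_l\|\le r)\le4r$, where $\|\cdot\|$ is the distance to $\mathbb Z$. Let $h=\sqrt{2\theta}$. Since $1-\cos2\pi x_l\ge8\|x_l\|^2$, a violation implies $\sum_l\|x_l\|<dh$. By Markov's inequality, this has probability at most

$$e^d\prod_l\mathbb E\,e^{-\|x_l\|/h}\le(4eh)^d\le(4Q)^{-d}.$$

So (ii) fails with probability at most $1/2$, which proves the claim.

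Fix such sets $A$ and $A'$, and identify them with their images. By (i), every nontrivial character with $\|v\|_1\le k$ sums to zero on both. So every polynomial of degree at most $k$ has the same sum on $A$ as on $A'$. Since $k\ge1$, the vectors of each set also add up to zero.

*The two matrices.* We have $4p\le m/2$. Place $G=\lfloor(m-2)/(4p)\rfloor$ copies of $A\cup A'$ in mutually orthogonal spaces. Attach two *twin* classes to each vector, with signs $\varepsilon=1$ and $\varepsilon=-1$. Set $\omega=1$ for the classes coming from $A$ and $\omega=-1$ for those coming from $A'$.

At least two classes remain. Give them $\varepsilon=\omega=0$, and the unit vertices of a centered regular simplex in one more orthogonal space. Every class $i$ now has a unit vector $u_i$, and $\sum_iu_i=0$ and $\sum_i\varepsilon_i=0$.

Put $s_i^\pm=(\varepsilon_i\pm\omega_i)/2\in\{-1,0,1\}$ and $Z=m(1-\beta/4)$, and define

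$$M^\pm_{i,j}=\frac1Z\Big(1-\frac\beta4\big(1-\langle u_i,u_j\rangle\big)+2\theta\beta\,s^\pm_i\varepsilon_j\Big).$$

The rows add up to 1. For either sign, $s_j\varepsilon_j\in\{0,1\}$, so $ZM_{j,j}\in[1,2]$. Moreover,

$$Z(M_{j,j}-M_{i,j})=\frac\beta4\big(1-\langle u_i,u_j\rangle\big)+2\theta\beta(s_j-s_i)\varepsilon_j.$$

For twins this equals $2\theta\beta$. For any other pair, $1-\langle u_i,u_j\rangle\in[16\theta,2]$ and $(s_j-s_i)\varepsilon_j\in[-1,2]$, so it lies between $2\theta\beta$ and $\beta/2+4\theta\beta\le\beta$. Both matrices therefore satisfy (1).

*Comparison.* Row $i$ is the same affine function of $(u_i,s_i)$ in both matrices. In each copy, these points form $(A\times\{0,1\})\cup(A'\times\{-1,0\})$ for $M^+$. For $M^-$, the roles of $A$ and $A'$ are exchanged. The statistics of order $k$ are thus equal.

Each point $(u,0)$ of a copy belongs to one twin in $M^+$ and to the other in $M^-$. There are $2pG\ge m/4-1\ge m/5$ such points, each with prevalence $1/m$. The two error probabilities add up to at least $1/5$. $\square$

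The second construction covers the other values of $\theta$. It also shows that the threshold in Proposition 3 is exact.

**Proposition 6.** *Let*

$$\eta=\frac{1-\theta}{1+\theta},\qquad k=\Big\lfloor\frac{\log m}{25\log(2/\eta)}\Big\rfloor.$$

*Then $n^*>k$. If $\gamma>(1+\delta)^2$, then also $k^*>k$.*

*Proof.* We may assume $k\ge1$, so that $m\ge2^{25}$. Let $d=\lceil4\eta^{-2}\log m\rceil$ and $r=k/\log m<0.06$. Then $k+d+2\le8\eta^{-2}\log m$, and

$$r\log\frac{8e}{\eta^2r}=2r\log\frac2\eta+r\log\frac{2e}r\le\frac12.$$

It follows that

$$\binom{k+d+2}k\le\sqrt m\le m-2.\tag7$$

*Almost orthogonal vectors.* Let $m'$ be $m$ or $m-2$; by (7), $m'>d+1$. There are $m'$ unit vectors $u_j\in\mathbb R^d$ with $|\langle u_i,u_j\rangle|<\eta$ for $i\ne j$. To see this, start with the $d+1$ vertices of a regular simplex and add vectors one at a time. Each existing vector forbids a fraction at most $2e^{-d\eta^2/2}<1/m$ of the sphere (Ball 1997, Lemma 2.2), so the process never stops early.

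Let $h=(1/\rho+1/\gamma)/2$. The origin is interior to the simplex, so there are weights $w_j>0$ with $\sum_jw_ju_j=0$ and $h\sum_jw_j=1$. The affine functions

$$\ell_j(x)=w_j\big(h+(1-h)\langle u_j,x\rangle\big)$$

add up to 1. We have $(1-h)\eta=(1/\rho-1/\gamma)/2$. Hence, for all points $x_i$ in small open neighborhoods of the $u_i$,

$$\frac{\ell_j(x_i)}{\ell_j(x_j)}\ \ (i\neq j)\quad\text{and}\quad\frac{\ell_j(0)}{\ell_j(x_j)}\quad\text{lie in the open interval }\Big(\frac1\gamma,\frac1\rho\Big).\tag8$$

*The bound on $n^*$.* Take $m'=m$, balanced classes and $M_{i,j}=\ell_j(x_i)$. Different choices of the $x_i$ give different weak classifiers, because the $u_j$ span $\mathbb R^d$. The statistics of order $k$ depend only on $\binom{k+d}k<md$ moments of the $x_i$. By invariance of domain, a continuous map from an open subset of $\mathbb R^{md}$ to a space of lower dimension is not injective. So $n^*>k$.

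*The bound on $k^*$.* Assume $\gamma>\rho^2$. Take $m'=m-2$ and index the vectors by $2,\dots,m-1$. To a point $z=(x,a,b)\in\mathbb R^{d+2}$ we associate the row

$$\big(\epsilon a,\ \epsilon b,\ \ell_2(x)-\epsilon(a+b),\ \ell_3(x),\dots,\ \ell_{m-1}(x)\big),$$

where $\epsilon>0$ will be small.

For $j\ge2$, choose $z_j=(x_j,a_j,b_j)$ with $x_j$ near $u_j$ and $a_j,b_j$ in the nonempty open interval $(\rho^2/\gamma,1)$. A nonzero polynomial does not vanish on an open set. So each new point can be chosen to shrink the space of polynomials of degree at most $k$ that vanish at all the points so far. By (7), we can reduce this space to zero.

Now let

$$p=(0,\rho,\rho),\qquad p'=(0,1,\rho^2),\qquad p''=(0,\rho^2,1).$$

The classes 0 and 1 receive the points $p,p'$ in the first jury, and $p'',p$ in the second. Class $j\ge2$ receives $z_j$ in both.

In columns 0 and 1, every ratio $M_{i,j}/M_{j,j}$ with $i\ne j$ equals $1/\rho$, or lies in $(\rho/\gamma,1/\rho)$, or lies in $(1/\gamma,1/\rho^2)$. The other columns satisfy (1) for small $\epsilon$, by (8). So both matrices are weak classifiers.

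By the choice of the $z_j$, there are numbers $c_j$ such that

$$F(p')-F(p'')=\sum_{j\ge2}c_jF(z_j)$$

for all $F$ of degree at most $k$. In particular $\sum_jc_j=0$. Fix a small $\tau>0$. Give prevalence $1/2$ to $p$, and prevalence $\tau$ to $p'$ or $p''$. Give $z_j$ the prevalence $(1/2-\tau)/(m-2)$ in the first jury, and this number plus $\tau c_j$ in the second.

The statistics of order $k$ are then equal, while the row of $p$ has label 0 in one jury and label 1 in the other. The two error probabilities add up to at least $1/2$. $\square$

### 4.5 The Jury Theorem

**Theorem 3.** *There are absolute constants $0<c<C$ with the following property. For $m\ge3$, $\delta>0$ and $1+\delta<\gamma\le\infty$, let*

$$N=\min\left\{m,\ 1+\frac{\log m}{\sqrt\theta\,\log\frac1{\theta(1-\theta)}}\right\}.$$

- *In all cases, $cN\le n^*\le CN$.*
- *If $\gamma\le(1+\delta)^2$, then $k^*=1$.*
- *If $\gamma>(1+\delta)^2$, then $cN\le k^*\le CN$.*

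*Proof.* Write $L=\log\frac1{\theta(1-\theta)}$. The second statement is Proposition 3.

*Upper bounds.* By Proposition 1 it suffices to bound $n^*$, and Proposition 4(b) gives $n^*\le m$. If $\theta\le1/2$, then $q\le2/\sqrt\theta$ and $\log q\ge L/4$, and we combine Theorem 2 with Proposition 4(a). If $\theta>1/2$, then $\log\frac1{1-\theta}\ge L/2$, and we use Lemma 1(a) in place of Theorem 2.

*Lower bounds.* Both $n^*$ and $k^*$ are at least 1, so we may assume $m\ge800$.

If $\sqrt\theta\le1/6400$, Proposition 5 gives $n^*\ge k^*>dQ/100$. Either $Q=m/8$, or else $Q=1/(64\sqrt\theta)$ and

$$d\ge\frac{\log(m/8)}{2\log Q}\ge\frac{\log m}{2L}.$$

Both cases give the desired bound.

If $\sqrt\theta>1/6400$, then $N\le1+6400\log m/L$. Since $\log(2/\eta)\le\log\frac4{1-\theta}\le2L$, Proposition 6 concludes the proof. $\square$

The upper bound on $n^*$ allows arbitrary prevalences and unrelated confusion matrices. The lower bound already holds for balanced classes and identical matrices. So the general problem needs only a constant factor more classifiers than this special case.

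The upper bound also gives consistent estimates from an independent unlabeled sample. Choose prevalences and stochastic matrices whose vote distribution is closest to the empirical one, and name the classes by their column maxima. By compactness and the uniqueness in Theorem 1, these estimates converge almost surely to the true values.

**Example 3.** *With no upper bound on the likelihood ratios ($\gamma=\infty$) and $\delta\le1/2$, both $n^*$ and $k^*$ have order*

$$\min\Big\{m,\ \frac{\log m}{\sqrt\delta\,\log(1/\delta)}\Big\}.$$

**Example 4.** *Let $\delta\le1/2$. For $\gamma=1+2\delta$, the lift rule succeeds and $k^*=1$. For $\gamma=1+3\delta$, $k^*$ has order $\log m$. In both cases $n^*$ has order $\log m$, however small $\delta$ is.*

## 5 Conclusion

Bounds on likelihood ratios are enough for a multiclass jury theorem without labels. Neither row dominance nor invertibility is needed. Up to constants, the number of classifiers required to identify a jury depends on the two bounds only through $\theta$. What matters is how uneven the likelihood ratios are, rather than how close they are to 1.

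The binary methods, however, have exact limits. A fixed rule cannot improve on the best member without sometimes producing a bad model. Positivity rates suffice up to $\gamma=(1+\delta)^2$. Beyond this value, no rule based on pairs, triples or groups of any fixed size works for all numbers of classes.

These results assume conditional independence and concern exact unlabeled distributions. We have not optimized the constants, and we leave open the size of the unlabeled sample needed by a jury of about $N$ members.

## References

S. Aeeneh, N. Zlatanov and J. Yu. New bounds on the accuracy of majority voting for multi-class classification. arXiv:2309.09564, 2023.

E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

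K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

V. Beck and C. Lecouvey. Additive combinatorics methods in associative algebras. *Confluentes Mathematici*, 9, 2017.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

S. Foulle. Mathematical characterization of better-than-random multiclass models. *Transactions on Machine Learning Research*, 2025.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

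C. Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica*, 34, 2014.

C. List and R. Goodin. Epistemic democracy: generalizing the Condorcet jury theorem. *Journal of Political Philosophy*, 9, 2001.

Y. Liu, H. Cheng and K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.

F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 26, 1927.

F. Maniquet and P. Mongin. A theorem on aggregating classifications. *Mathematical Social Sciences*, 79, 2016.

K. J. McConway. Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76, 1981.

G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32, 2012.

D. Prelec, H. S. Seung and J. McCoy. A solution to the single-question crowd wisdom problem. *Nature*, 541, 2017.

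N. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14, 2000.

I. H. Sloan and S. Joe. *Lattice Methods for Multiple Integration*. Oxford University Press, 1994.

B. Tahmasebi, S. A. Motahari and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv preprint, 2018.

R. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. *IEEE Transactions on Information Theory*, 70, 2024.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
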